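\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\begin{document}
\title[An Oracle Inequality for the Stationary Density of a fDE]{A Short Proof of the Oracle Inequality for Projection Estimators of the Stationary Density of a Fractional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marie (2021) proved an oracle inequality for a penalized projection estimator of the stationary density of a dissipative equation driven by a fractional Brownian motion. We derive it from Pythagoras' theorem and a tail bound for one empirical mean at a time, with no supremum of an empirical process. The tail bound, due to Bertin et al. (2020), also receives a short proof, valid for every Hurst index. The resulting inequality holds for every positive penalty constant and has constant $1$ in front of the bias.
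\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{section_introduction}
Let $X$ be the stationary solution of the fractional differential equation (fDE)
\begin{equation}\label{main_equation}
X_t = X_0 +\int_{0}^{t}b(X_s)ds +\sigma B_t,\qquad t\geqslant 0.
\end{equation}
Here $B$ is a two-sided fractional Brownian motion with Hurst index $H\in (0,1)$, $\sigma\neq 0$, and the drift $b$ is dissipative (Assumption \ref{assumption_b}). The density $f$ of $X_0$ is to be estimated on an interval $I$ from the values of $X$ at the times $t_i := i\Delta_n$, $1\leqslant i\leqslant n$, where $\Delta_n\to 0$ and $n\Delta_n\to\infty$.

\medskip\noindent
Kernel estimators of $f$ are studied by Bertin et al. \cite{BKPV20} and, for continuous observations, by Amorino et al. \cite{ANPS24}. Marie \cite{MARIE21} studies the projection estimators
\begin{displaymath}
\widehat f_m :=\sum_{j = 1}^{m}\left(\frac{1}{n}\sum_{i = 1}^{n}\varphi_j(X_{t_i})\right)\varphi_j,
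\end{displaymath}
where $\varphi_1,\dots,\varphi_m$ is an orthonormal basis of a subspace $\mathcal S_m$ of $\mathbb L^2(I)$. His main result (\cite{MARIE21}, Theorem 4.5) is an oracle inequality for a penalized choice of $m$.

The proof in \cite{MARIE21}, the only one we know of, has two layers. The first is Theorem 1 of \cite{BKPV20}, a concentration inequality for Lipschitz functionals of the sample. Following Varvenne \cite{VARVENNE19}, it is obtained from a martingale decomposition and conditional moment estimates, with a separate treatment of the past of the noise. The second layer follows the scheme of Massart \cite{MASSART07}. It uses a concentration inequality for the supremum of the empirical process on the unit sphere of $\mathcal S_m +\mathcal S_{m'}$, bounds on the mean and on the Lipschitz constant of this supremum, and auxiliary penalties indexed by the pairs $(m,m')$.

\medskip\noindent
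We simplify both layers. The stochastic error of $\widehat f_m$ and the penalty are both sums over the basis functions, so they can be compared term by term. This takes only the tail of a single empirical mean, and the geometry of the problem reduces to Pythagoras' theorem. The tail bound, in turn, follows from Gaussian concentration once the solution is written as a function of the fractional Ornstein-Uhlenbeck process instead of $B$. Apart from the existence of $X$ and $f$, we quote two classical facts: the Gaussian concentration inequality and the decay of the Ornstein-Uhlenbeck covariance.

The individual devices are not new. Coefficientwise bounds are usual in the analysis of thresholding (Donoho and Johnstone \cite{DJ94}), and a remainder measuring the excess of the stochastic error over the penalty is standard in model selection \cite{MASSART07,MARIE21}. Subtracting an Ornstein-Uhlenbeck process is a known way to bound the moments of $X$ (Hairer \cite{HAIRER05}; Panloup et al. \cite{PTV20}, Appendix A). Concentration is transferred from the noise to the solution by Saussereau \cite{SAUSSEREAU12} for $H > 1/2$, and by Riedel \cite{RIEDEL17} for general Gaussian noises, with constants growing exponentially in time.

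\medskip\noindent
Section \ref{section_preliminaries} proves the tail bound, Section \ref{section_risk_bound} integrates it, and Section \ref{section_model_selection} proves the oracle inequality. A reader who takes \cite{BKPV20} for granted, as \cite{MARIE21} does, needs only the proofs in the last two sections.

\medskip\noindent
\textbf{Notations:}
\begin{enumerate}
 \item $\mathfrak b_H := 1\wedge (2 - 2H)$ and $N := (n\Delta_n)^{\mathfrak b_H}$.
 \item $\langle .,.\rangle$ and $\|.\|$ refer to $\mathbb L^2(I)$, and $\|\varphi\|_{\rm Lip}$ is the Lipschitz constant of $\varphi :\mathbb R\to\mathbb R$. As in \cite{MARIE21}, the basis functions are regarded as functions on $\mathbb R$ that vanish outside $I$.
 \item $\nu_n(\varphi) := n^{-1}\sum_{i = 1}^{n}\varphi(X_{t_i}) -\mathbb E(\varphi(X_0))$.
 \item $C^0(\mathbb R)$ carries the topology of locally uniform convergence.
\end{enumerate}

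\section{Preliminaries: a tail bound for the stationary solution}\label{section_preliminaries}
All the assumptions in this paper are those of \cite{MARIE21}. The first one concerns the drift.

\begin{assumption}\label{assumption_b}
The drift is continuously differentiable, $\|b'\|_{\infty} <\infty$, and $b'\leqslant -\mathfrak m_b$ for some $\mathfrak m_b > 0$.
\end{assumption}
\noindent
Then (\ref{main_equation}) has a solution $X$ whose law is invariant under time shifts (Hairer \cite{HAIRER05}), and $X_0$ has a density $f$ (\cite{BKPV20}, Proposition 1).

\medskip\noindent
We use Gaussian concentration in its Cameron-Martin form (see Bogachev \cite{BOGACHEV98}, Section 4.5).

\begin{theorem}\label{Gaussian_concentration}
Let $(Y_t)_{t\in\mathbb R}$ be a centered Gaussian process with continuous paths, let $F : C^0(\mathbb R)\to\mathbb R$ be bounded and continuous, and let $\ell > 0$. Assume that
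\begin{displaymath}
|F(y + h) - F(y)|\leqslant\ell\,\mathbb E(G^2)^{1/2}
\end{displaymath}
whenever $y\in C^0(\mathbb R)$, $G\in\mathbb L^2(\Omega)$ and $h_t =\mathbb E(GY_t)$. Then, for every $r > 0$,
\begin{displaymath}
\mathbb P(|F(Y) -\mathbb E(F(Y))| > r)\leqslant 2e^{-r^2/(2\ell^2)}.
\end{displaymath}
\end{theorem}
\noindent
From now on, $Y_t :=\sigma\int_{-\infty}^{t}e^{-(t - s)}dB_s$ is the fractional Ornstein-Uhlenbeck process. By Cheridito et al. \cite{CKM03}, Section 2, it is a continuous, centered and stationary Gaussian process, it satisfies
\begin{equation}\label{Langevin}
Y_t = Y_0 -\int_{0}^{t}Y_sds +\sigma B_t,\qquad t\geqslant 0,
\end{equation}
and its covariance $\rho(t) :=\mathbb E(Y_0Y_t)$ satisfies $|\rho|\leqslant\overline\rho$ on $\mathbb R_+$, where, for some $C > 0$,
\begin{displaymath}
\overline\rho(t) = C(1 + t)^{2H - 2}\ \textrm{ if }H\neq 1/2,
\qquad
\overline\rho(t) = Ce^{-t}\ \textrm{ if }H = 1/2.
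\end{displaymath}
The function $\overline\rho$ decreases, and $\int_{0}^{T}\overline\rho$ is at most a constant times $T^{1 -\mathfrak b_H}$. Moreover, $1/n\leqslant\Delta_{n}^{\mathfrak b_H}/N$ and $(\Delta_n)$ is bounded. So there is a constant $\mathfrak c_0$, independent of $n$, such that
\begin{equation}\label{covariance_sum}
\frac{1}{n^2}\sum_{i,k = 1}^{n}|\rho(t_i - t_k)|
\leqslant
\frac{\rho(0)}{n} +\frac{2}{n\Delta_n}\int_{0}^{n\Delta_n}\overline\rho(t)dt
\leqslant\frac{\mathfrak c_0}{N}.
\end{equation}
The next statement is essentially Corollary 1 of \cite{BKPV20}. Only the proof differs.

\begin{proposition}\label{tail_bound}
Under Assumption \ref{assumption_b}, there is a constant $\mathfrak c > 0$, independent of $n$, such that every bounded and nonconstant Lipschitz function $\varphi :\mathbb R\to\mathbb R$ satisfies
\begin{equation}\label{tail}
\mathbb P(|\nu_n(\varphi)| > r)\leqslant
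2\exp\left(-\frac{Nr^2}{\mathfrak c\|\varphi\|_{\rm Lip}^{2}}\right),\qquad r > 0.
\end{equation}
\end{proposition}

\begin{proof}
We first express the solution in terms of $Y$, and then apply Theorem \ref{Gaussian_concentration}.

\medskip\noindent
{\bf Step 1.} For $y\in C^0(\mathbb R)$, set $x(y) := y + z(y)$ on $\mathbb R_+$, where $z(y)$ solves the ordinary differential equation
\begin{displaymath}
z' = b(z + y) + y,\qquad z_0 = 0.
\end{displaymath}
For $h\in C^0(\mathbb R)$, the difference $\delta := z(y + h) - z(y)$ solves $\delta' =\beta\delta + (1 +\beta)h$, where $\beta_t\in [-\|b'\|_{\infty},-\mathfrak m_b]$ is the mean of $b'$ between $x_t(y)$ and $x_t(y + h)$. By variation of constants, with $\lambda := 1 +\|b'\|_{\infty}$,
\begin{equation}\label{stability}
|x_t(y + h) - x_t(y)|\leqslant
|h_t| +\lambda\int_{0}^{t}e^{-\mathfrak m_bu}|h_{t - u}|du.
\end{equation}
By (\ref{main_equation}) and (\ref{Langevin}), $X - Y$ solves the same differential equation as $z(Y)$, with initial value $X_0 - Y_0$. The same linearization, now with $h = 0$, gives
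\begin{equation}\label{forgetting}
|X_t - x_t(Y)|\leqslant e^{-\mathfrak m_bt}|X_0 - Y_0|.
\end{equation}
{\bf Step 2.} Let $G\in\mathbb L^2(\Omega)$, $h_t =\mathbb E(GY_t)$ and $s\in\mathbb R$, and let $\varepsilon_i$ be the sign of $h_{s + t_i}$. By the Cauchy-Schwarz inequality and (\ref{covariance_sum}),
\begin{equation}\label{shift}
\frac{1}{n}\sum_{i = 1}^{n}|h_{s + t_i}| =
\mathbb E\left(G\cdot\frac{1}{n}\sum_{i = 1}^{n}\varepsilon_iY_{s + t_i}\right)
\leqslant\left(\frac{\mathfrak c_0}{N}\right)^{1/2}\mathbb E(G^2)^{1/2}.
\end{equation}
For $s\geqslant 0$, set $F_s(y) := n^{-1}\sum_{i = 1}^{n}\varphi(x_{s + t_i}(y))$. This map is bounded, and it is continuous by (\ref{stability}). Extend the integral in (\ref{stability}) to $\mathbb R_+$, average over $t = s + t_1,\dots,s + t_n$, and apply (\ref{shift}) at $s$ and at $s - u$. This shows that $F_s$ satisfies the hypothesis of Theorem \ref{Gaussian_concentration} with
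\begin{displaymath}
\ell =\|\varphi\|_{\rm Lip}(1 +\lambda/\mathfrak m_b)(\mathfrak c_0/N)^{1/2}.
\end{displaymath}
Hence $F_s(Y) -\mathbb E(F_s(Y))$ obeys the tail bound (\ref{tail}) with $\mathfrak c := 2\mathfrak c_0(1 +\lambda/\mathfrak m_b)^2$, for every $s\geqslant 0$.

Let $s\to\infty$. By (\ref{forgetting}), $F_s(Y) - n^{-1}\sum_i\varphi(X_{s + t_i})$ tends to $0$ almost surely, and in $\mathbb L^1$ because $\varphi$ is bounded. Since $X$ is stationary, $F_s(Y) -\mathbb E(F_s(Y))$ converges in law to $\nu_n(\varphi)$. The bound passes to the limit because $\{v\in\mathbb R : |v| > r\}$ is open.
\end{proof}

\section{Risk bound in a fixed model}\label{section_risk_bound}
In this section, Proposition \ref{tail_bound} is applied to each coefficient of $\widehat f_m$ separately.

\begin{assumption}\label{assumption_basis}
The density $f$ is square integrable, and each $\varphi_j$ is bounded and Lipschitz on $\mathbb R$.
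\end{assumption}
\noindent
{\bf Remark.} The Hermite functions and the functions $\sqrt 2\sin(\pi j\,\cdot)\mathbf 1_{[0,1]}$ are admissible. Lipschitz continuity on the whole line is also what the proof in \cite{MARIE21} uses. Functions that jump at an endpoint of $I$, such as the cosines of Example 3.3 there, are covered by neither proof.

\medskip\noindent
Let $f_m$ be the orthogonal projection of $f$ on $\mathcal S_m$, and set
\begin{displaymath}
A_m :=\|f_m - f\|^2,\qquad
V_m :=\|\widehat f_m - f_m\|^2,\qquad
L(m) :=\sum_{j = 1}^{m}\|\varphi_j\|_{\rm Lip}^{2}.
\end{displaymath}
By Pythagoras' theorem, $\|\widehat f_m - f\|^2 = A_m + V_m$.

\begin{proposition}\label{risk_bound}
Under Assumptions \ref{assumption_b} and \ref{assumption_basis}, for every $m\geqslant 1$ and $w\geqslant 0$,
\begin{displaymath}
\mathbb E\left[\left(V_m - w\frac{L(m)}{N}\right)_+\right]
\leqslant 2\mathfrak c\frac{L(m)}{N}e^{-w/\mathfrak c}.
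\end{displaymath}
In particular, $\mathbb E(\|\widehat f_m - f\|^2)\leqslant A_m + 2\mathfrak cL(m)/N$.
\end{proposition}

\begin{proof}
Set $a_j :=\|\varphi_j\|_{\rm Lip}^{2}/N$, which is positive because $\varphi_j$ has norm $1$ in $\mathbb L^2(\mathbb R)$. Since $\mathbb E(\varphi_j(X_0)) =\langle f,\varphi_j\rangle$,
\begin{displaymath}
V_m - w\frac{L(m)}{N} =\sum_{j = 1}^{m}(\nu_n(\varphi_j)^2 - wa_j).
\end{displaymath}
The positive part is subadditive, and Proposition \ref{tail_bound} gives
\begin{displaymath}
\mathbb E[(\nu_n(\varphi_j)^2 - wa_j)_+] =
\int_{wa_j}^{\infty}\mathbb P(\nu_n(\varphi_j)^2 > t)dt
\leqslant 2\mathfrak ca_je^{-w/\mathfrak c}.
\end{displaymath}
Summing over $j$ proves the first claim, and $w = 0$ gives the second.
\end{proof}

\section{Model selection}\label{section_model_selection}
We keep the selection rule of \cite{MARIE21}. Let $n$ be large enough for the set $\mathcal M :=\{m\geqslant 1 : mL(m)\leqslant N\}$ to be nonempty, fix $\mathfrak K > 0$, and let
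\begin{displaymath}
\widehat m\in\arg\min_{m\in\mathcal M}\{\widehat\gamma_n(\widehat f_m) + {\rm pen}(m)\},
\end{displaymath}
where
\begin{displaymath}
\widehat\gamma_n(\varphi) :=\|\varphi\|^2 -\frac{2}{n}\sum_{i = 1}^{n}\varphi(X_{t_i})
\quad\textrm{and}\quad
{\rm pen}(m) :=\mathfrak K\frac{(m + 1)L(m)}{N}.
\end{displaymath}

\begin{assumption}\label{assumption_models}
The spaces $\mathcal S_m$, $m\in\mathcal M$, increase with $m$, and $L(m) = O(m^q)$ for some $q\geqslant 0$.
\end{assumption}

\begin{theorem}\label{oracle_inequality}
Under Assumptions \ref{assumption_b}, \ref{assumption_basis} and \ref{assumption_models}, for every $\mathfrak K > 0$,
\begin{displaymath}
\mathbb E(\|\widehat f_{\widehat m} - f\|^2)
\leqslant
\min_{m\in\mathcal M}\left\{\|f_m - f\|^2 +\frac{5}{2}{\rm pen}(m)\right\}
+\frac{4\mathfrak c\Sigma}{(n\Delta_n)^{\mathfrak b_H}},
\end{displaymath}
where $\Sigma :=\sum_{k\geqslant 1}L(k)e^{-\mathfrak K(k + 1)/(4\mathfrak c)}$ is finite and independent of $n$.
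\end{theorem}

\begin{proof}
The first step is a pathwise inequality. The second one takes its expectation.

\medskip\noindent
{\bf Step 1.} For every $m$ and every $\varphi\in\mathcal S_m$, we have $\langle\widehat f_m,\varphi\rangle = n^{-1}\sum_i\varphi(X_{t_i})$. This has two consequences. First, $\widehat\gamma_n(\widehat f_m) = -\|\widehat f_m\|^2$, so that
\begin{equation}\label{selection}
\|\widehat f_m\|^2 -\|\widehat f_{\widehat m}\|^2\leqslant
{\rm pen}(m) - {\rm pen}(\widehat m),\qquad m\in\mathcal M.
\end{equation}
Second, for $k\leqslant l$ in $\mathcal M$, the orthogonal projection on $\mathcal S_k$ maps $\widehat f_l$ to $\widehat f_k$, just as it maps $f_l$ to $f_k$. By Pythagoras' theorem, $g := f_l - f_k$ and $\widehat g :=\widehat f_l -\widehat f_k$ satisfy
\begin{displaymath}
\|g\|^2 = A_k - A_l,\qquad
\|\widehat g\|^2 =\|\widehat f_l\|^2 -\|\widehat f_k\|^2,\qquad
\|\widehat g - g\|^2 = V_l - V_k.
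\end{displaymath}
Fix $m\in\mathcal M$, and set $R :=\sum_{k\in\mathcal M}(V_k - {\rm pen}(k)/4)_+$.

If $\widehat m\leqslant m$, take $(k,l) = (\widehat m,m)$. The inequality $\|g\|^2\leqslant 2\|\widehat g\|^2 + 2\|\widehat g - g\|^2$ and (\ref{selection}) give $A_{\widehat m} - A_m\leqslant 2{\rm pen}(m) + 2(V_m - V_{\widehat m})$. Hence
\begin{displaymath}
A_{\widehat m} + V_{\widehat m}
\leqslant A_m + 2{\rm pen}(m) + 2V_m
\leqslant A_m +\tfrac{5}{2}{\rm pen}(m) + 2R.
\end{displaymath}

If $\widehat m > m$, take $(k,l) = (m,\widehat m)$. The inequality $\|\widehat g\|^2\leqslant 2\|g\|^2 + 2\|\widehat g - g\|^2$ and (\ref{selection}) give ${\rm pen}(\widehat m) - {\rm pen}(m)\leqslant 2(A_m - A_{\widehat m}) + 2V_{\widehat m}$. Hence
\begin{displaymath}
A_{\widehat m} + V_{\widehat m}
\leqslant A_m +\tfrac{1}{2}{\rm pen}(m) + 2V_{\widehat m} -\tfrac{1}{2}{\rm pen}(\widehat m)
\leqslant A_m +\tfrac{1}{2}{\rm pen}(m) + 2R.
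\end{displaymath}
In both cases, $\|\widehat f_{\widehat m} - f\|^2\leqslant A_m +\frac{5}{2}{\rm pen}(m) + 2R$.

\medskip\noindent
{\bf Step 2.} Apply Proposition \ref{risk_bound} to each $k\in\mathcal M$ with $w =\mathfrak K(k + 1)/4$. This gives $\mathbb E(R)\leqslant 2\mathfrak c\Sigma/N$, and $\Sigma$ is finite because $L(k) = O(k^q)$.
\end{proof}
\noindent
{\bf Remarks:}
\begin{enumerate}
 \item Theorem 4.5 of \cite{MARIE21} follows, with $5/2$ and $4\mathfrak c\Sigma$ as its two constants. That theorem requires $\mathfrak K$ to be at least $16$ times the concentration constant of \cite{BKPV20}, which depends on the unknown drift. Here $\mathfrak K$ is arbitrary, although $\Sigma$ grows as $\mathfrak K$ decreases.
 \item Only the spaces $\mathcal S_m$ have to be nested. The proof is unchanged if the basis $\varphi_1,\dots,\varphi_m$ depends on $m$.
 \item The factor $m + 1$ in the penalty serves only to make $\Sigma$ finite. If it is replaced by $\log(m + 1)$, the same proof applies with $\Sigma =\sum_kL(k)(k + 1)^{-\mathfrak K/(4\mathfrak c)}$, which is finite when $\mathfrak K > 4\mathfrak c(q + 1)$.
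\end{enumerate}

\end{document}
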